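# Exact Solution of Lower Bound Quadratic Programs with Banded and Planar M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lower bound quadratic program, or linear complementarity problem, with a sparse M-matrix of order $n$. We give a variant of Chandrasekaran's method that retains the monotone behavior of the iterate and gradient vectors but examines little of either. Two bounds on the number of arithmetic operations needed for the exact solution follow. (1) If the matrix has half-bandwidth $w$, or a tree decomposition of width $w$ is given, a deterministic, strongly polynomial implementation takes $O(nw^2\log^2 n)$ operations. (2) If the graph of the matrix is planar, a randomized implementation using fast matrix multiplication takes $O(n^{1.896})$ expected operations. Neither bound depends on the values of the data.

## 1. Introduction

We consider the quadratic program

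$$\min_x\ \nu(x)=\tfrac12x^tAx-x^tb\qquad\text{subject to }x\ge0, \tag{1.1}$$

where $A$ is a large sparse symmetric M-matrix. Discretized obstacle problems have this form. With $g(x)=Ax-b$, the optimality conditions are

$$x\ge0,\qquad g(x)\ge0,\qquad x^tg(x)=0. \tag{1.2}$$

We solve (1.2) for M-matrices that need not be symmetric, and call $g$ the gradient in all cases.

**DEFINITION 1.1** [21]. A nonsingular matrix $A$ with nonpositive off-diagonal entries is an *M-matrix* if $A^{-1}\ge0$.

**LEMMA 1.1** [21]. Principal submatrices of an M-matrix are M-matrices, and a symmetric M-matrix is positive definite.

The *graph* of $A$ joins $i\ne j$ when $a_{ij}$ or $a_{ji}$ is nonzero.

Chandrasekaran [6] solved (1.2) by repeatedly releasing the variables with negative gradients. Pang [18] extended the method to lower and upper bounds. Luk and Pagano [15, Theorems 2.1 and 2.2] proved that the iterates increase while the gradients of the constrained variables decrease, and they used this to replace some linear solves by cheap "partial updates." These methods can still need nearly $n$ passes over the whole solution, even at fixed bandwidth (see Section 7).

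Pang and Han [19] give $O(n^3)$ operations for the problem with both bounds, and $O(n^2)$ in the tridiagonal case. Cryer [9] solves the tridiagonal case of (1.2) in linear time. There are also special methods when the graph is a forest; see [10]. For half-bandwidth two, or for the five-point operator on a square grid, we know of no earlier exact method with a subquadratic operation count independent of the data.

Fast approximate methods are known. Chen, Peng and Wang [7] treat Laplacians in nearly linear time, Vladu [22] treats symmetric M-matrices, and Dong, Lee and Ye [11] treat linear programs of small treewidth. Their bounds contain a factor $\log(1/\varepsilon)$. To read off the exact support, one may need this factor to be of order $n$ or larger.

In this paper we show that the monotonicity of the gradient makes almost all gradient evaluations unnecessary. This has two consequences.

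1. Given a tree decomposition of width $w\ge1$, problem (1.2) can be solved deterministically in $O(nw^2\log^2n)$ operations (Theorem 4.1). For a band matrix, this is the cost of one band factorization times $\log^2n$.
2. If the graph is planar, a randomized method solves (1.2) in $O(n^{1.896})$ expected operations (Theorem 5.1).

An operation is an exact arithmetic operation or a comparison. We do not obtain these bounds for general two-sided constraints (see Section 6).

Several ingredients are borrowed. Halving a threshold and permanently fixing variables far above it is the pattern of strongly polynomial flow algorithms [17]. Conservation of excess is familiar from graph diffusion [12, 23]. Our counters resemble those of distributed monitoring [8]. Searching an elimination tree for large components appears in [11], random sign sums in [2], and delayed updating of an inverse in [20]. The new part is the analysis in Sections 2 and 3, which bounds the total search effort independently of the data.

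**NOTATIONS.**

1. $N=\{1,\dots,n\}$ with $n\ge2$, and $e$ is the vector of ones.
2. $x_J$ and $A_{JK}$ denote subvectors and submatrices.
3. $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.
4. Logarithms are to base 2, and $\tilde O$ hides powers of $\log n$.

## 2. Linear Complementarity Problem

The vector $v=A^{-t}e$ is positive. Multiplying row $i$ of $A$ and $b_i$ by $v_i$ does not change the solutions of (1.2). We may therefore make the following assumption, with $\nu$ always referring to the unscaled data.

**ASSUMPTION 2.1.** $e^tA\ge0$.

For $P\subseteq N$, let $x(P)$ equal $A_{PP}^{-1}b_P$ on $P$ and zero elsewhere. Call $P$ *admissible* if $x(P)\ge0$. The first lemma restates the monotonicity results of [6] and [15].

**LEMMA 2.1.** Let $P$ be admissible and let $x=x(P)$.

1. If $y\ge0$ and $g(y)\ge0$, then $x\le y$.
2. Suppose $J$ is nonempty and $g_J(x)<0$. Put $Q=P\cup J$ and $y=x(Q)$. Then $y\ge x$, and $g_i(y)\le g_i(x)$ for $i\notin Q$. In the symmetric case, $\nu(y)<\nu(x)$.

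*Proof.* (1) With $Z=N\setminus P$, we have $A_{PP}(y-x)_P=g_P(y)-A_{PZ}y_Z\ge0$. Apply Lemma 1.1.

(2) We have $A_{QQ}(y-x)_Q=-g_Q(x)\ge0$, so $y\ge x$. The gradient inequality follows from the signs of the off-diagonal entries. In the symmetric case, $y$ is the unique minimizer of $\nu$ among vectors supported on $Q$, and $x\neq y$. □

Repeating Part (2) produces a solution $x^*$ of (1.2), and Part (1) shows that it is unique. Write $g^*=g(x^*)$.

**LEMMA 2.2.** Let $P$ be admissible, $g=g(x(P))$, and $R=\sum_ig_i^-$.

1. If $g_i^*>0$, then $g_i\ge g_i^*$.
2. $\sum_i(g_i-g_i^*)^+\le R$ and $\|g-g^*\|_1\le2R$.

*Proof.* (1) Let $x=x(P)$, so that $0\le x\le x^*$. If $g_i^*>0$, then $x_i=x_i^*=0$. Hence $g_i-g_i^*=\sum_{j\ne i}a_{ij}(x_j-x_j^*)\ge0$.

(2) Part (1) gives $(g_i^*-g_i)^+=g_i^-$ for every $i$. Also $e^t(g^*-g)=e^tA(x^*-x)\ge0$. Both inequalities follow. □

Thus a variable whose gradient exceeds $R$ is zero at the solution and can be ignored. Our algorithm keeps a set $W$ of constrained variables that must still be watched. Throughout, $x$ and $g$ denote $x(P)$ and its gradient for the current $P$. They will not be computed in full.

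**ALGORITHM 2.1.** Let $P:=\emptyset$, $W:=N$ and $\theta:=\infty$. Repeat until $W$ is empty or $g_W=0$:

1. Set $\theta:=\min\{\theta/2,\ \|g_W\|_\infty\}$.
2. Delete from $W$ every $i$ with $g_i>2n\theta$.
3. Let $J:=\{i\in W\mid g_i<-\theta/2\}$ and $W:=W\setminus J$.
4. Repeat until $J$ is empty:
   - (a) Let $P:=P\cup J$.
   - (b) Choose a new set $J\subseteq W$, possibly empty, such that $g_J<0$ and $g_i\ge-\theta$ for all $i\in W\setminus J$. Let $W:=W\setminus J$. □

One pass through Steps 1–4 is a *phase*. Just after Step 1 of phase $k$, define

$$\theta_k=\theta,\qquad R_k=\sum_{i\in N}g_i^-,\qquad \Psi_k=\sum_{i\in W}\min\{1,|g_i|/\theta\}.$$

**THEOREM 2.1.** For any choices in Step 4(b), Algorithm 2.1 has these properties.

1. The iterates are nondecreasing, and so is $-g_i$ while $i\notin P$. In the symmetric case, each execution of Step 4(a) decreases $\nu$.
2. A variable deleted in Step 2 has a positive gradient from then on.
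3. $\sum_kR_k/\theta_k\le4n$ and $\sum_k\Psi_k\le n(\log n+13)$.
4. The algorithm stops with $x=x^*$ after at most $n(\log n+13)$ phases.

*Proof.* (1) This is Lemma 2.1.

(2) Every phase ends with $g_i\ge-\theta$ on $W$. Hence, after Step 1 of any phase,

$$g_i\ge-2\theta_k\qquad(i\in W). \tag{2.1}$$

By induction, the variables deleted in Step 2 of earlier phases have positive gradients. So $R_k\le2n\theta_k$. If $g_i>2n\theta_k$, then $g_i^*>0$ by Lemma 2.2(2). By Lemma 2.2(1), $g_i$ remains positive.

(3) Fix $i$, and consider the phases that begin with $i\in W$. The ratio $g_i^-/\theta_k$ at least doubles from one such phase to the next, and it is at most 2 by (2.1). These ratios therefore sum to at most 4. Summing over $i$ proves the first inequality.

By Lemma 2.2(2),

$$\Psi_k\le\sum_{i\in W}\min\{1,g_i^*/\theta_k\}+2R_k/\theta_k .$$

For fixed $i$, the ratio $g_i^*/\theta_k$ also at least doubles in each phase. Its values below 1 sum to at most 2. It lies in $[1,2n]$ in at most $\log n+2$ phases. Once it exceeds $2n$, Step 2 deletes $i$, because $g_i\ge g_i^*$. Thus $i$ contributes at most $\log n+5$ in all, and the second inequality follows.

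(4) Step 1 ensures $\Psi_k\ge1$, which bounds the number of phases. Step 4(a) is executed at most $n$ times. On termination $x\ge0$, $g_P=0$, $g_W=0$, and all other gradients are positive. □

## 3. Partial Pricing

We now carry out Algorithm 2.1 without scanning $W$.

**DEFINITION 3.1.** A *search tree* is a rooted binary tree with $O(n)$ nodes, together with disjoint, possibly empty sets $S_u$ whose union is $N$. Let $V_u$ be the union of these sets over the subtree rooted at $u$, and let $W_u=W\cap V_u$. The *height* $H$ is the largest number of nodes on a path from the root.

A *visit* to $u$ returns the gradients $g_i$ for $i\in S_u$, the sum $\sigma_u=\sum_{i\in W_u}g_i$, and a number $\rho_u$ satisfying

$$\|g_{W_u}\|_\infty^2\le\rho_u\le\|g_{W_u}\|_1^2. \tag{3.1}$$

Our searches proceed downward from the root. A node is *opened* if the search inspects $S_u$ and continues to its children.

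**LEMMA 3.1.** Steps 1–3 of phase $k$ can be done with $O(H\Psi_k)$ visits.

*Proof.* Given $\tau>0$, open a node exactly when $\rho_u>\tau^2$. By (3.1), this finds every $i\in W$ with $|g_i|>\tau$.

An opened node satisfies $\sum_{i\in W_u}\min\{1,|g_i|/\tau\}\ge1$. The sets $W_u$ at one depth are disjoint. Hence the number of opened nodes is at most

$$H\sum_{i\in W}\min\{1,|g_i|/\tau\}. \tag{3.2}$$

Let $\mu=\|g_W\|_\infty$. The stopping test $\mu=0$ is equivalent to $\rho_{\rm root}=0$. If it fails, search with $\tau^2=\rho_{\rm root}/4^j$ for $j=1,2,\dots$, until an entry with $|g_i|>\tau$ is found. The last search determines $\mu$ and has $\tau\ge\mu/2$.

Each of these searches opens the root. By (3.2), together they open at most $4H\|g_W\|_1/\mu$ nodes. This is at most $4H\Psi_k$, since $\theta_k\le\mu$ and $|g_i|\le\mu$ on $W$.

One more search, with $\tau=\theta_k/2$, finds all the indices needed in Steps 2 and 3. It opens at most $2H\Psi_k$ nodes. □

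For Step 4(b) we use a different test. Since all watched gradients decrease, the fall in $\sigma_u$ bounds the fall in each of its terms.

Call the moment after Step 3 the *reference time* of the phase. Let $\delta=\theta/(2H)$. Each node has a counter $s_u$, which initially equals the value of $\sigma_u$ at the reference time. Step 4(b) sets $J:=\emptyset$ and calls Scan at the root.

**ALGORITHM 3.1** (Scan$(u)$). If $s_u-\sigma_u<\delta$, return. Otherwise open $u$:

1. Move every $i\in S_u\cap W$ with $g_i<0$ from $W$ to $J$.
2. Call Scan at each child of $u$.
3. Set $s_u:=\sigma_u$, using the new set $W$. □

The counters are not initialized explicitly. We keep a second copy of the data structure that answers visits, and bring it up to date only at reference times. It supplies $s_u$ for any node that has not yet been opened by Scan in the current phase.

**LEMMA 3.2.** Algorithm 3.1 meets the requirement of Step 4(b).

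*Proof.* Let $h(u)$ be the height of the subtree at $u$. We prove by induction on $h(u)$ that, whenever Scan$(u)$ returns,

$$g_i\ge-\theta/2-h(u)\delta\qquad(i\in W_u).$$

The stronger bound with $h(u)-1$ in place of $h(u)$ holds at the reference time, by Step 3 of Algorithm 2.1. By the induction hypothesis, it also holds at the end of each opening of $u$.

Between these moments $W_u$ does not change, because an index can leave it only while $u$ is open. If Scan$(u)$ returns without opening $u$, then $\sigma_u$ has fallen by less than $\delta$ since the last such moment. By monotonicity, the same is true of each $g_i$ with $i\in W_u$. This proves the claim. At the root it gives $g_i\ge-\theta$. □

**LEMMA 3.3.** Over all phases, Algorithm 3.1 opens nodes at most $nH(12H+1)$ times.

*Proof.* Fix a depth. At most $n$ openings at this depth remove an index from $W$, counting removals in the recursive calls. Call the other openings *idle*.

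Let $i\in W$ at the reference time of phase $k$. Define $m_{ik}$ as the largest value of $g_i^-$ at the reference time, or at the end of a Step 4(b) of that phase, among those moments at which $i$ is still in $W$. Lemma 3.2 gives $m_{ik}\le\theta_k$. Also $m_{ik}$ is nondecreasing in $k$. Hence

$$\sum_km_{ik}/\theta_k\le2. \tag{3.3}$$

Before an idle opening of $u$, the gradients in $W_u$ have fallen by a total of at least $\delta$ since $s_u$ was last set. All these indices remain in $W$ at the end of that Step 4(b). Charge the opening to these falls. For a given $i$, the time intervals charged at our fixed depth are disjoint.

Let $g^0$ be the gradient at the reference time, and let $a$ be the value of $g_i$ at the last charge to $i$ in the phase. The total charge to $i$ is at most $g_i^0-a$. Lemma 2.2(1) shows that $a\ge g_i^*$ if $a\ge0$, and that $g_i^*=0$ if $a<0$. In either case,

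$$g_i^0-a\le(g_i^0-g_i^*)^++m_{ik}.$$

By Lemma 2.2(2), phase $k$ therefore has at most

$$2H\Big(R_k+\sum_im_{ik}\Big)\Big/\theta_k$$

idle openings at this depth. By Theorem 2.1(3) and (3.3), the sum over $k$ is at most $12nH$. There are $H$ depths. □

**THEOREM 3.1.** Algorithm 2.1 can be executed with $O(nH(H+\log n))$ visits and, in each of two copies of the data structure, at most $2n$ single-index changes of $P$ or $W$. The sequence of states $(P,W,\theta)$ does not depend on which values satisfying (3.1) are returned.

*Proof.* Scan is called at the root at most $n$ times. Every other call is at a child of an opened node. The visit bound now follows from Lemmas 3.1–3.3 and Theorem 2.1(3). An index leaves $W$ at most once and enters $P$ at most once. The numbers $\rho_u$ are used only to execute the stopping test and Steps 1–3, whose outcomes are uniquely specified. □

## 4. Matrices of Small Width

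We answer visits using nested dissection [13].

**DEFINITION 4.1.** A *dissection* of $A$ is a search tree with sets $B_u\subseteq N\setminus V_u$ such that

1. $B_u$ contains every neighbor of $V_u$ outside $V_u$, and
2. $B_v\subseteq S_u\cup B_u$ whenever $v$ is a child of $u$.

The *front* of $u$ is $F_u=S_u\cup B_u$. The *width* of the dissection is $\max_u|F_u|$.

These conditions exclude edges between the sets $V_v$ of two siblings. Gaussian elimination from the leaves upward creates fill only within fronts.

Recall that a *tree decomposition* of width $w$ is a tree of subsets of $N$, called bags, each of size at most $w+1$. Every edge of the graph lies in some bag, and the bags containing a given index form a nonempty subtree. We assume that there are $O(n)$ bags. For half-bandwidth $w$, the bags $\{i,\dots,i+w\}$ will do. The following balancing argument is standard (cf. [4]).

**LEMMA 4.1.** A tree decomposition of width $w\ge1$ yields, in $O(nw^2\log n)$ operations, a dissection of width at most $5(w+1)$ and height $O(\log n)$.

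*Proof.* Duplicate bags so that the tree has maximum degree three. Split it recursively by deleting edges, keeping at most four deleted edges incident to each piece.

If a piece has at most three such edges, split it so that each part has at most $3/4$ of its bags. If it has four, split it so that two lie on each side. Both splits exist in a tree of maximum degree three. The size falls by a factor $3/4$ at least every second level.

For a piece $u$, let $V_u$ consist of the indices occurring only in its bags. Let $B_u$ consist of those occurring both inside and outside it. Then $|B_u|\le4(w+1)$. The indices of $V_u$ that belong to neither child lie in a single bag, so $|S_u|\le w+1$. The conditions of Definition 4.1 follow from those of a tree decomposition. Each level can be processed in $O(nw^2)$ operations. □

**LEMMA 4.2.** Given a dissection of width $w$ and height $H$, we can answer a visit in $O(w^2)$ operations and change the status of one index in $O(Hw^2)$ operations. Initialization takes $O(nHw^2)$ operations.

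*Proof.* Fix $u$ and regard $y=(x_{B_u},1)$ as a vector of parameters. The equations

$$g_i=0\quad(i\in V_u\cap P),\qquad x_i=0\quad(i\in V_u\setminus P) \tag{4.1}$$

determine $x_{V_u}$ uniquely, by Lemma 1.1. Both $x_{V_u}$ and $g_{V_u}$ are linear in $y$. We store matrices $E_u$, $Q_u$ and a row vector $l_u$ such that

$$E_uy=A_{B_uV_u}x_{V_u},\qquad l_uy=\sigma_u,\qquad y^tQ_uy=\|g_{W_u}\|_2^2,$$

with $Q_u$ symmetric. The choice $\rho_u=y^tQ_uy$ satisfies (3.1).

These data are obtained from those of the children as follows. Let $z=(x_{S_u},y)$. Add the children's matrices $E_v$ to the appropriate entries of $A$ and $b$. This gives matrices $G=[G_1\ G_2]$ and $C$ with

$$g_{S_u}=Gz,\qquad A_{B_uV_u}x_{V_u}=Cz,$$

when (4.1) holds in the children. Let $\Pi$ and $\Omega$ be the diagonal indicator matrices of $P$ and $W$ on $S_u$. The matrix $K=\Pi G_1+I-\Pi$ is nonsingular, since (4.1) has a unique solution. Thus $z=Ty$, and

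$$T=\begin{pmatrix}-K^{-1}\Pi G_2\\ I\end{pmatrix},\qquad E_u=CT,$$

$$l_u=\Big(e^t\Omega G+\sum_vl_v\Big)T,\qquad Q_u=T^t\Big(G^t\Omega G+\sum_vQ_v\Big)T. \tag{4.2}$$

Here the children's data are padded with zeros. We store every intermediate matrix in these formulas.

Given $y$, a visit needs a bounded number of matrix-vector products. It also yields the parameter vectors of the children.

A change at index $j$ affects only the nodes with $j\in V_u$. When $j$ enters $P$, the change in $x_{V_u}$ is a multiple of one vector independent of $y$. Hence $E_u$ changes by rank at most one and $Q_u$ by rank at most two. When $j$ leaves $W$, the matrix $Q_u$ changes by rank at most one and $E_u$ is unchanged.

The formulas above involve a bounded number of sums and products, and one inverse. A change of bounded rank in their inputs can therefore be propagated in $O(w^2)$ operations, using the Woodbury formula for the inverse. We then refactor the changes in $E_u$ and $Q_u$ by at most two steps of Gaussian elimination. This costs $O(w^2)$ and keeps the ranks from growing as we move to the parent. The total is $O(Hw^2)$.

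For $P=W=\emptyset$, all the stored matrices can be written down in $O(w^2)$ operations per node. We reach $W=N$ by $n$ changes of $\Omega$. □

**THEOREM 4.1.** Let $A$ be an M-matrix given with a tree decomposition of width $w\ge1$. Then (1.2) can be solved exactly and deterministically in $O(nw^2\log^2n)$ operations. For rational data the algorithm is strongly polynomial.

*Proof.* Construct the dissection of Lemma 4.1. Elimination along it computes $A^{-t}e$ in $O(nw^2)$ operations, which secures Assumption 2.1. Apply Theorem 3.1 and Lemma 4.2, descending through the two copies together during Scan. A final downward pass produces $x^*$.

Each stored matrix is determined by the current sets $P$ and $W$. Its entries are sums of polynomially many bounded products of data and ratios of minors, so they have polynomial length. An update performs a bounded number of matrix operations on such matrices at each node. The counters are values of $\sigma_u$. Each threshold, or its square, is a computed value times a factor of polynomial length. Thus all numbers have polynomial length. □

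For fixed $w$, the tree decomposition itself can be found in linear time [3].

## 5. Planar Matrices

On a square grid, $w$ is of order $\sqrt n$, and Theorem 4.1 does not give a subquadratic bound. We do better by delaying the work at the large fronts. Fix $\omega\in(2,3]$ such that matrices of order $s$ can be multiplied in $O(s^\omega)$ operations. They can then be inverted at the same cost [5].

**LEMMA 5.1.** If the graph of $A$ is planar, we can find in $\tilde O(n)$ operations a dissection of height at most $\log n+1$ in which $|F_u|=O(\sqrt{n/2^\ell})$ for every node $u$ at depth $\ell$.

*Proof.* A planar graph on $k$ vertices has a separator of size $O(\sqrt k)$ that leaves two parts of size at most $2k/3$, and one can be found in linear time [14]. List the separator first, and then list the two parts recursively. In the resulting order, each prefix has only $O(\sqrt k)$ vertices with a neighbor beyond it.

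Order the graph induced on $V_u\cup B_u$ in this way. Slide an interval from a prefix containing half of $V_u$ to the complementary suffix. Move one endpoint one place at a time, keeping the number of elements of $V_u$ within one of half. At some moment the interval also contains half of $B_u$, to within one.

Hence a set $X$ of size $O(\sqrt k)$ separates the graph into two sides, each with at most half of $V_u$ and at most half of $B_u$. Put $S_u=X\cap V_u$. For each side $Y$, define a child by $V_v=Y\cap V_u$ and $B_v=(Y\cap B_u)\cup X$, omitting it if $V_v$ is empty. Then

$$|V_v|\le|V_u|/2,\qquad |B_v|\le|B_u|/2+O\big(\sqrt{|V_u|+|B_u|}\big).$$

Since $1/2<1/\sqrt2$, induction gives the stated bounds. Each level takes $\tilde O(n)$ operations. □

**LEMMA 5.2.** Consider a system $M\xi=f$ with a dissection of height at most $\log n+1$ and fronts of size $\tilde O(\sqrt{n/2^\ell})$ at depth $\ell$. Suppose it undergoes $\tilde O(n)$ updates, each changing at most two entries of one row. Suppose also that the dissection remains valid and every $M_{V_uV_u}$ remains nonsingular. Then these updates, interleaved with $\tilde O(n)$ requests for single components of $\xi$, can be handled in $\tilde O(n^{(\omega+9)/6})$ operations.

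*Proof.* Let $t=\lfloor n^{\omega/6}\rfloor\le\sqrt n$. Divide the updates into batches of $t$. In what follows, $M$ is the matrix at the start of a batch.

*Factorization.* Compute $M=LDU$ by block elimination along the tree, where $D$ has blocks $K_u$ indexed by $S_u$. Also compute all $K_u^{-1}$ and $\xi^0=M^{-1}f$. The cost is

$$\sum_\ell2^\ell\,\tilde O\big((n/2^\ell)^{\omega/2}\big)=\tilde O(n^{\omega/2}).$$

We have

$$(M^{-1})_{ij}=\sum_{u:\ i,j\in V_u}(U^{-1})_{i,S_u}K_u^{-1}(L^{-1})_{S_u,j}. \tag{5.1}$$

Let $T_v$ map values on the front of the parent of $v$ to values on $F_v$, by homogeneous back substitution. For an ancestor $u$ of $v$, let $Y_{vu}$ be the product of these maps along the path, with $Y_{uu}=I$. If $i\in S_v$, then $(U^{-1})_{i,S_u}$ is row $i$ of $Y_{vu}$, restricted to the columns in $S_u$. The factor $L^{-1}$ has the same description after transposition.

*Tables.* Let $\ell_0$ be the largest integer with $n/2^{\ell_0}\ge t^2$. For every $v$ of depth at most $\ell_0$ and every ancestor $u$, tabulate $Y_{vu}$ and the product of its $S_u$-columns with $K_u^{-1}$. Build the corresponding tables for $L^{-1}$.

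To compute them, fix $u$ at depth $\ell\le\ell_0$, and put $s=\sqrt{n/2^\ell}\ge t$. The fronts below $u$, down to depth $\ell_0$, have total size $\tilde O(s^2/t)$. Stack the tables belonging to a child of $u$ and multiply by that child's map $T$. This and the multiplication by $K_u^{-1}$ cost $\tilde O(s^{\omega+1}/t)$. Summing over $u$, all the tables cost

$$\tilde O\big(n^{(\omega+1)/2}/t\big). \tag{5.2}$$

This also covers the factorization.

*Entries of the inverse.* For a given index $i$, we can now form all the vectors belonging to $i$ in (5.1) in $\tilde O(t\sqrt n)$ operations. If $i$ lies at depth at most $\ell_0$, we look them up. Otherwise we multiply upward to depth $\ell_0$ at cost $\tilde O(t^2)$, and then multiply a vector of length $\tilde O(t)$ by tables with $\tilde O(\sqrt n)$ columns in total. Once these vectors are known for $i$ and $j$, formula (5.1) costs $\tilde O(\sqrt n)$.

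*Updates.* Within the batch, the current matrix is $M+XZ^t$. Here $X$ and $Z$ have at most $t$ columns, each with at most two nonzeros. Thus

$$\xi=\xi^0-M^{-1}X\,(I+Z^tM^{-1}X)^{-1}Z^t\xi^0 .$$

The matrix in parentheses is nonsingular after each update, so its inverse can be maintained by bordering in $O(t^2)$ operations. An update or a request involves $O(1)$ new indices and $O(t)$ entries of $M^{-1}$. It therefore costs $\tilde O(t\sqrt n)$.

There are $\tilde O(n/t)$ batches. By (5.2), the total is

$$\tilde O\big(n^{3/2}t+n^{(\omega+3)/2}/t^2\big)=\tilde O\big(n^{(\omega+9)/6}\big).\qquad\square$$

**THEOREM 5.1.** Let $A$ be an M-matrix whose graph is planar. There is a randomized algorithm that always returns the exact solution of (1.2) and uses $\tilde O(n^{(\omega+9)/6})$ operations in expectation.

*Proof.* Take the dissection of Lemma 5.1. Elimination along it secures Assumption 2.1 in $O(n^{3/2})$ operations.

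Form a search tree by replacing each node $u$ with a balanced binary tree whose leaves are the indices in $S_u$ and the children of $u$. Its height is $O(\log^2n)$, and each of its nodes holds at most one index.

Let $\varphi_{0i}=1$. For $1\le a\le q$, where $q=O(\log n)$, let the $\varphi_{ai}$ be independent uniform random signs. At a search node $v$, define

$$\xi_{va}=\sum_{i\in W_v}\varphi_{ai}g_i,\qquad \sigma_v=\xi_{v0},\qquad \rho_v=\max_{1\le a\le q}\xi_{va}^2 .$$

The upper bound in (3.1) always holds. For a fixed vector $g_{W_v}$, condition on all signs except that of a largest component. At least one choice of this sign gives $|\xi_{va}|\ge\|g_{W_v}\|_\infty$. So the lower bound fails with probability at most $2^{-q}$.

By Theorem 3.1, a run with valid estimates follows a sequence of states that is independent of the signs. It needs $\rho_v$ only at $O(n\log n)$ states and $O(n)$ nodes. For $q=3\log n+O(1)$, all these estimates are valid with probability at least $1/2$.

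It remains to answer the visits. Form one linear system in the unknowns $x_i$, $g_i$, $\gamma_i$ and $\xi_{va}$, with the following equations:

- $g=Ax-b$;
- $g_i=0$ for $i\in P$, and $x_i=0$ otherwise;
- $\gamma_i=g_i$ for $i\in W$, and $\gamma_i=0$ otherwise;
- $\xi_{va}=\varphi_{ai}\gamma_i$ at the node holding $i$, and $\xi_{va}$ equals the sum over the children at every other node.

Assign each unknown and its equation to the dissection node from which it arose. The new boundary of $u$ consists of $x_i$ and $g_i$ for $i\in B_u$, together with $q+1$ sums belonging to its parent. Fronts grow by a factor $O(q)$.

The principal submatrix for each subtree is nonsingular. Indeed, (4.1) determines $x$ and $g$ there, and the remaining equations are triangular. A change in $P$ or $W$ alters at most two entries of one row, and a visit requests at most $q+2$ components. Lemma 5.2, applied to both copies, gives the stated cost for a run with valid estimates.

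Abort any run that exceeds this cost. Otherwise compute $x(P)$ and check (1.2), in $O(n^{3/2})$ operations. After a failure, start again with new signs. The expected number of runs is at most two. □

With $\omega=2.372$ [1], the bound is $O(n^{1.896})$. The value $9/4$ for the matrix multiplication exponent, announced in [16], gives $O(n^{15/8+\varepsilon})$ for every $\varepsilon>0$.

## 6. Problem with Other Bounds

Now let the constraints be $c\le x\le d$, where components of $c$ may be $-\infty$ and components of $d$ may be $+\infty$.

**LEMMA 6.1.** Theorems 4.1 and 5.1 hold for arbitrary $c$ when $d=\infty$.

*Proof.* Translate the finite lower bounds to zero. Start Algorithm 2.1 with $P=\{i\mid c_i=-\infty\}$ and $W=N\setminus P$. Require nonnegativity only of the bounded variables, both in the definition of admissibility and in Lemma 2.1(1). The proofs are unchanged. □

**LEMMA 6.2.** If $p$ components of $d$ are finite, the problem can be solved at $p+1$ times the cost in Theorem 4.1 or 5.1.

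*Proof.* We follow Pang [18]. Let $U=\{i\mid d_i<\infty\}$. Fix $x_U=d_U$ and solve the lower bound problem in the other variables. Remove from $U$ the indices with positive gradients, and repeat until there are none.

The old iterate satisfies the lower bounds and has nonnegative gradient on the enlarged set of variables. By Lemma 2.1(1), the new iterate does not exceed it. Thus the upper bounds remain satisfied. After at most $p+1$ solves we have $g_U\le0$, and the optimality conditions hold. □

## 7. An Example

We show that the methods in [15], as written, need nearly quadratic work even at the smallest bandwidth.

**EXAMPLE 1.** Let $A$ be tridiagonal with entries $(-1,2,-1)$, and let $b=(n^2,-1,\dots,-1)^t$. For $P=\{1,\dots,p\}$ with $p<n$,

$$x_p(P)=\frac{n^2+1-p(p+1)/2}{p+1}\in(1,n^2].$$

The only negative gradient is $g_{p+1}=1-x_p$. Chandrasekaran's method therefore solves systems of orders $1,2,\dots,n$.

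A partial update in [15, Algorithm 2.2] divides the negative gradient by a diagonal entry that is at least 2. A violation of size $r$ thus produces one of size at most $r/2-1$ at the next index. Only $O(\log n)$ variables are released between full solves, so the work is $\Omega(n^2/\log n)$.

By Theorem 4.1, Algorithm 2.1 takes $O(n\log^2n)$ operations on this problem, and on every problem (1.2) with an M-matrix of fixed bandwidth.

## 8. Conclusion

The monotonicity of the gradient allows one sum to watch many constrained variables at once. Combined with conservation of excess, it reduces the search for negative gradients to $O(n\log^2n)$ visits in a balanced tree, whatever the data. The resulting exact algorithms are nearly linear for fixed treewidth and, with randomization and fast matrix multiplication, subquadratic for planar graphs.

We have not tested the algorithms numerically, and they offer no gain for dense matrices. Whether the same bounds hold when every variable has both a lower and an upper bound remains open.

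## References

[1] Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R., "More asymmetry yields faster matrix multiplication," Proc. SODA (2025).

[2] Alon, N., Matias, Y., and Szegedy, M., "The space complexity of approximating the frequency moments," J. Comput. System Sci. 58 (1999), 137–147.

[3] Bodlaender, H.L., "A linear-time algorithm for finding tree-decompositions of small treewidth," SIAM J. Comput. 25 (1996), 1305–1317.

[4] Bodlaender, H.L., and Hagerup, T., "Parallel algorithms with optimal speedup for bounded treewidth," SIAM J. Comput. 27 (1998), 1725–1746.

[5] Bunch, J.R., and Hopcroft, J.E., "Triangular factorization and inversion by fast matrix multiplication," Math. Comp. 28 (1974), 231–236.

[6] Chandrasekaran, R., "A special case of the complementary pivot problem," Opsearch 7 (1970), 263–268.

[7] Chen, L., Peng, R., and Wang, D., "$\ell_2$-norm flow diffusion in near-linear time," arXiv:2105.14629 (2021).

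[8] Cormode, G., Muthukrishnan, S., and Yi, K., "Algorithms for distributed functional monitoring," ACM Trans. Algorithms 7 (2011).

[9] Cryer, C.W., "The efficient solution of linear complementarity problems for tridiagonal Minkowski matrices," ACM Trans. Math. Software 9 (1983), 199–214.

[10] Del Pia, A., and Khajavirad, A., "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595 (2026).

[11] Dong, S., Lee, Y.T., and Ye, G., "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path," Proc. STOC (2021).

[12] Fountoulakis, K., Wang, D., and Yang, S., "$p$-norm flow diffusion for local graph clustering," Proc. ICML (2020).

[13] Lipton, R.J., Rose, D.J., and Tarjan, R.E., "Generalized nested dissection," SIAM J. Numer. Anal. 16 (1979), 346–358.

[14] Lipton, R.J., and Tarjan, R.E., "A separator theorem for planar graphs," SIAM J. Appl. Math. 36 (1979), 177–189.

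[15] Luk, F.T., and Pagano, M., "Quadratic programming with M-matrices," Report TR 79-396, Department of Computer Science, Cornell University (1979).

[16] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math (2026).

[17] Orlin, J.B., "A faster strongly polynomial minimum cost flow algorithm," Oper. Res. 41 (1993), 338–350.

[18] Pang, J.S., "On a class of least-element complementarity problems," Math. Programming 16 (1979), 111–126.

[19] Pang, J.S., and Han, S., "Some strongly polynomially solvable convex quadratic programs with bounded variables," SIAM J. Optim. 33 (2023).

[20] Sankowski, P., "Dynamic transitive closure via dynamic matrix inverse," Proc. FOCS (2004).

[21] Varga, R.S., *Matrix Iterative Analysis*, Prentice Hall, Englewood Cliffs, New Jersey (1962).

[22] Vladu, A., "Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices," arXiv:2504.20619 (2025).

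[23] Wei, Z., and Yang, M., "A simple active-set method for PageRank-based local graph clustering," arXiv:2608.16339 (2026).
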